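# Midpoints and the Convergence of Random Bregman Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Legendre function on a Euclidean space and finitely many closed convex sets that have a common point in its domain and each meet the interior of that domain. Bauschke and Borwein proved that successive Bregman projections onto the sets, each used infinitely often, converge to a common point in two situations: when the function is Bregman/Legendre, and when its conjugate has open domain and some common point is interior to the domain of the function. We give a short proof of this theorem, boundary solutions included, using only textbook Convex Analysis. An inequality for midpoints stands in for the triangle inequality, and one induction then yields convergence and feasibility together.

*Keywords:* Bregman distance, Bregman/Legendre function, Bregman projection, convex feasibility problem, Legendre function.

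*2020 Mathematics Subject Classification:* Primary 90C25; Secondary 52A41, 65K05.

## 1. Introduction

Projection methods are designed for the *convex feasibility problem*:

$$\text{Find a point common to the closed convex sets } C_1,\dots,C_N .$$

They treat one set at a time, moving from the current point to the nearest point of that set. Bregman [4] proposed to measure nearness by

$$D_f(x,u)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle,$$

where $f$ is a suitable convex function. If the sets are visited in any order, each infinitely often, one speaks of *random Bregman projections*. Censor and Reich [7] proved convergence for zone consistent Bregman functions. Bauschke and Borwein (Theorem 8.1 in [3]) proved it for large classes of Legendre functions. Their theorem covers Burg's entropy and, for Bregman/Legendre functions, problems whose solutions all lie on the boundary of the domain.

The proof in [3] follows an idea of Flåm and Zowe [10], Tseng [16], and Elsner, Koltracht, and Neumann [9], also used in [7]. One supposes that a cluster point is infeasible, follows the iterates until they meet a set that misses this point, and extracts subsequences until a contradiction appears. Uniqueness of the cluster point is shown afterwards. Since $D_f$ has no triangle inequality, limits are identified by a theorem on *pairs* of sequences with $D_f(x_n,u_n)\to0$, with separate treatment of interior and boundary limits.

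For Bregman functions, this property of pairs was later deduced from the other axioms by Solodov and Svaiter [15]; see also Butnariu, Byrne, and Censor [5], and the related work of Kiwiel [11] and Pauwels [13]. That deduction assumes $f$ to be strictly convex and continuous on its whole domain, which the theorem of Bauschke and Borwein does not require (see Example 6.9 in [3]).

*Our aim is to prove the full theorem of Bauschke and Borwein by a direct induction, with no theorem on pairs of sequences.*

The tool is the inequality

$$D_f\Big(x,\frac{x+v}{2}\Big)\le D_f(x,u)+D_f(v,u).$$

It shows that a short step from an iterate near a cluster point ends near that point. The set just used must then contain the cluster point, so the step did not increase the Bregman distance to it, and the argument repeats forever.

Section 2 lists the facts we take from Rockafellar's book [14]; everything else is proved here. Section 3 contains the midpoint inequality and the construction of Bregman projections. The hypotheses on $f$ are processed in Section 4, in a single proposition. In Section 5 we prove the theorem and compare the argument with earlier ones.

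From now on,

$$E \text{ is a Euclidean space with inner product } \langle\cdot,\cdot\rangle \text{ and norm } \|\cdot\| .$$

We write $\operatorname{dom} g$, $g^*$, and $\partial g$ for the domain, conjugate, and subdifferential of a convex function $g$. The interior, relative interior, boundary, and indicator function of a set $C$ are $\operatorname{int}C$, $\operatorname{ri}C$, $\operatorname{bd}C$, and $\iota_C$.

## 2. Tools

**Fact 2.1.** (Rockafellar's Theorem 6.1, Corollary 6.3.2, Theorem 12.2, Corollary 14.2.2, and Theorems 23.5 and 23.8 in [14]) *Suppose $C\subseteq E$ is convex and $g,h$ are closed convex proper on $E$.*

(i) *If $x\in C$, $u\in\operatorname{int}C$, and $0<t\le1$, then $(1-t)x+tu\in\operatorname{int}C$. Every open set that meets $C$ meets $\operatorname{ri}C$.*

(ii) *$g^*$ is closed convex proper and $g^{**}=g$. If $x^*\in\operatorname{int}(\operatorname{dom}g^*)$, then $g-\langle x^*,\cdot\rangle$ has compact lower level sets.*

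(iii) *$x^*\in\partial g(x)$ if and only if $g(x)+g^*(x^*)=\langle x^*,x\rangle$.*

(iv) *If $\operatorname{ri}(\operatorname{dom}g)$ meets $\operatorname{ri}(\operatorname{dom}h)$, then $\partial(g+h)=\partial g+\partial h$.*

**Definition 2.2.** (Rockafellar's Section 26 in [14]) A closed convex proper function $f$ on $E$ is *Legendre* if $U:=\operatorname{int}(\operatorname{dom}f)$ is nonempty, $f$ is differentiable and strictly convex on $U$, and $\|\nabla f(u_n)\|\to+\infty$ whenever a sequence $(u_n)$ in $U$ converges to a point of $\operatorname{bd}(\operatorname{dom}f)$.

In the rest of the paper, $f$ is Legendre and $U$ has this meaning.

**Fact 2.3.** (Rockafellar's Theorems 26.1 and 26.5 in [14]) *We have $\partial f(x)=\{\nabla f(x)\}$ for $x\in U$ and $\partial f(x)=\emptyset$ for $x\notin U$. The gradient $\nabla f$ is a homeomorphism from $U$ onto $\operatorname{int}(\operatorname{dom}f^*)$.*

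## 3. Midpoints and Bregman projections

### 3.1. Bregman distances

For $x\in E$ and $u\in U$, we abbreviate $D_f(x,u)$ by $D(x,u)$. The function $D(\cdot,u)$ is closed, convex, and nonnegative, and it vanishes at $u$. For $x\in\operatorname{dom}f$, the function $D(x,\cdot)$ is continuous on $U$. Fact 2.1.(iii) gives

$$D(x,u)=f(x)+f^*(\nabla f(u))-\langle\nabla f(u),x\rangle. \tag{1}$$

Hence, by Fact 2.1.(iii) and Fact 2.3,

$$D(x,u)=0\ \Leftrightarrow\ \nabla f(u)\in\partial f(x)\ \Leftrightarrow\ x=u. \tag{2}$$

It is well known that the mean minimizes a sum of Bregman distances; see Banerjee et al. [2]. We use the following consequence.

**Proposition 3.1.** ("midpoint inequality") *Suppose $x\in\operatorname{dom}f$ and $u,v\in U$. Then $m:=(x+v)/2$ lies in $U$ and*

$$D(x,m)\le D(x,u)+D(v,u).$$

**Proof.** Fact 2.1.(i) gives $m\in U$. Since $f-D(\cdot,u)$ is affine on $\operatorname{dom}f$,

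$$D(x,u)+D(v,u)=f(x)+f(v)-2f(m)+2D(m,u). \tag{3}$$

As a function of $u$, the right side is smallest at $u=m$. Thus $D(x,u)+D(v,u)\ge D(x,m)+D(v,m)\ge D(x,m)$. □

### 3.2. Bregman projections

The next result is standard (see Theorem 3.12 and Proposition 3.16 in [3]; the inequality goes back to Bregman [4]). We include a proof for completeness.

**Proposition 3.2.** *Suppose $C$ is closed convex, $C\cap U\ne\emptyset$, and $u\in U$. Then $D(\cdot,u)$ has a unique minimizer $P_Cu$ over $C$, called the Bregman projection of $u$. It lies in $U$, and*

$$D(c,P_Cu)+D(P_Cu,u)\le D(c,u),\qquad\forall c\in C\cap\operatorname{dom}f. \tag{4}$$

**Proof.** Since $\nabla f(u)\in\operatorname{int}(\operatorname{dom}f^*)$, the function $D(\cdot,u)$ has compact lower level sets, so a minimizer $v$ exists. By Fact 2.1.(i) and (iv),

$$0\in\partial f(v)-\nabla f(u)+\partial\iota_C(v).$$

In particular $\partial f(v)\neq\emptyset$, so $v\in U$ and $\nabla f(u)-\nabla f(v)\in\partial\iota_C(v)$. Expanding the three distances (the three-point identity of [8]), we obtain

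$$D(c,u)-D(c,v)-D(v,u)=\langle\nabla f(v)-\nabla f(u),c-v\rangle\ge0 .$$

This is (4). If $c$ is also a minimizer, then $D(c,v)=0$, and $c=v$ by (2). □

## 4. Bregman/Legendre functions

**Definition 4.1.** (Bauschke and Borwein's Definition 5.2 in [3]) The Legendre function $f$ is *Bregman/Legendre* if the following hold for all $x\in\operatorname{dom}f\setminus U$ and all sequences $(x_n)$, $(u_n)$ in $U$.

**BL0.** $\operatorname{dom}f^*$ is open.

**BL1.** If $(D(x,u_n))$ is bounded, then so is $(u_n)$.

**BL2.** If $(D(x,u_n))$ is bounded and $u_n\to z\in\operatorname{bd}(\operatorname{dom}f)$, then $D(z,u_n)\to0$; in particular, $z\in\operatorname{dom}f$.

**BL3.** If $x_n\to x$, $u_n\to z\in\operatorname{dom}f\setminus U$, and $D(x_n,u_n)\to0$, then $x=z$.

Thanks to the midpoint inequality, we need only understand $D(x,\cdot)$ for a fixed point $x$.

**Proposition 4.2.** *Suppose that $x\in U$ and $\operatorname{dom}f^*$ is open, or that $x\in\operatorname{dom}f$ and $f$ is Bregman/Legendre. Suppose further $(u_n)$ is a sequence in $U$ with $(D(x,u_n))$ bounded. Then:*

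(i) *There is $z\in\operatorname{dom}f$ with $\liminf_n D(z,u_n)=0$. If $x\in U$, then we can take $z\in U$.*

(ii) *If $D(x,u_n)\to0$, then $u_n\to x$.*

**Proof.** If $x\in U$, then by (1) the gradients $\nabla f(u_n)$ lie in a lower level set $K$ of $f^*-\langle\cdot,x\rangle$. This set is compact by Fact 2.1.(ii), and $K\subseteq\operatorname{dom}f^*=\operatorname{int}(\operatorname{dom}f^*)$. Hence $(u_n)$ stays in $(\nabla f)^{-1}(K)$, which is a *compact subset of $U$* by Fact 2.3. If $x\notin U$, then $(u_n)$ is bounded by BL1.

So $(u_n)$ is bounded in any event. Let $z$ be any of its cluster points, and note that $z\in U$ if $x\in U$. After passing to a subsequence, we have $u_n\to z$. It suffices to show that $D(z,u_n)\to0$, and that $z=x$ if $D(x,u_n)\to0$.

*Case 1: $z\in U$.* By continuity, $D(z,u_n)\to0$ and $D(x,u_n)\to D(x,z)$. Now use (2).

*Case 2: $z\notin U$.* Then $x\notin U$, so $f$ is Bregman/Legendre, and BL2 gives $z\in\operatorname{dom}f$ and $D(z,u_n)\to0$. The points $x_n:=(1-\frac1n)x+\frac1nu_n$, $n\ge1$, lie in $U$ and tend to $x$. By convexity, $D(x_n,u_n)\le D(x,u_n)$. If the right side tends to $0$, then BL3 gives $z=x$. □

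## 5. Convergence of random Bregman projections

Our assumption on the data is

$$\begin{gathered} f \text{ is Legendre on } E \text{ and } C_1,\dots,C_N \text{ are closed convex},\\ \textstyle\bigcap_iC_i\cap\operatorname{dom}f\ne\emptyset,\qquad C_i\cap U\ne\emptyset\quad\forall i.\end{gathered}\tag{A}$$

Fix a mapping $r:\mathbb N\to\{1,\dots,N\}$ that attains every value infinitely often, and consider the iteration

$$y_0\in U,\qquad y_{n+1}:=P_{C_{r(n+1)}}y_n\quad\forall n\ge0. \tag{M}$$

By Proposition 3.2, the sequence $(y_n)$ is well defined and lies in $U$.

**Theorem 5.1.** (Bauschke and Borwein's Theorem 8.1 in [3]) *Suppose* (A) *holds, together with at least one of the following:*

(i) *$f$ is Bregman/Legendre.*

(ii) *$\bigcap_iC_i$ meets $U$, and $\operatorname{dom}f^*$ is open.*

(iii) *Both $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are open.*

*Then every sequence $(y_n)$ given by* (M) *converges to a point $y\in\bigcap_iC_i\cap\operatorname{dom}f$, and $D(y,y_n)\to0$. Under* (ii) *or* (iii)*, $y\in U$.*

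**Proof.** In view of (A), condition (iii) implies (ii). Pick $c\in\bigcap_iC_i\cap\operatorname{dom}f$, with $c\in U$ if (ii) holds. By (4),

$$0\le D(y_{n+1},y_n)\le D(c,y_n)-D(c,y_{n+1}).$$

Thus $(D(c,y_n))$ decreases to a finite limit and $D(y_{n+1},y_n)\to0$. Proposition 4.2.(i) provides $y\in\operatorname{dom}f$ with $\liminf_nD(y,y_n)=0$, and with $y\in U$ if (ii) holds.

Let $\epsilon>0$ be so small that every $C_i$ not containing $y$ has Euclidean distance at least $\epsilon$ from $y$. This is possible because the sets are closed and finite in number. By Proposition 4.2.(ii) with $x=y$, there is $\delta\in\,]0,\epsilon]$ such that

$$w\in U,\quad D(y,w)<2\delta\quad\Rightarrow\quad\|w-y\|<\epsilon/2. \tag{5}$$

Choose $k$ with $D(y,y_k)<\delta$ and $D(y_{n+1},y_n)<\delta$ for all $n\ge k$. Then, for every $n\ge k$,

$$\begin{aligned}
D(y,y_n)<\delta\quad&\Rightarrow\quad D\big(y,\tfrac12(y+y_{n+1})\big)<2\delta&&\text{by Proposition 3.1}\\
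&\Rightarrow\quad\|y_{n+1}-y\|<\epsilon&&\text{by (5)}\\
&\Rightarrow\quad y\in C_{r(n+1)}&&\text{since } y_{n+1}\in C_{r(n+1)}\\
&\Rightarrow\quad D(y,y_{n+1})\le D(y,y_n)&&\text{by (4).}
\end{aligned}$$

By induction, all these statements hold for all $n\ge k$. Since $\epsilon$ can be arbitrarily small and $\delta\le\epsilon$, we have $y_n\to y$ and $D(y,y_n)\to0$. Since $r$ attains every value infinitely often, $y$ lies in every $C_i$. □

**Remark 5.2.** Compared with the proof in [3], the following work has disappeared.

- There, feasibility of a cluster point is shown by contradiction, through four further passages to subsequences. A second cluster point is then compared with the first. The induction above replaces both arguments.
- The result on pairs of sequences (Theorems 3.8.(iii) and 3.9.(iii) in [3]), which is invoked three times there, is neither used nor reproved. Proposition 3.1 takes its place.
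- Recession functions (Fact 2.13 and Proposition 2.14 in [3]) are not needed. One compact level set of $f^*-\langle\cdot,x\rangle$ keeps the iterates both bounded and away from the boundary when $x\in U$ is a solution.
- The distinction between interior and boundary points, which recurs five times in that proof, is confined to Proposition 4.2.

**Remark 5.3.** Several ingredients are borrowed.

- That the distance to a cluster point cannot increase while the sets in use contain it is the basic observation of [9], [10], [16], [7], and [3].
- For orthogonal projections, a ball around a cluster point that avoids the sets missing it was used by Aharoni and Censor [1]; see also Censor, Reem, and Zaknoon [6].
- Proposition 4.2 collects known properties. The passage to $f^*$ and the points $x_n$ come from the proofs of Theorem 3.7.(vi) and Proposition 5.5 in [3]. For $x\in U$, the compactness of the level sets and part (ii) are recorded in Kostic and Salzo's Fact 2.1 in [12].

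Our contribution is the use of the midpoint inequality to run a forward induction, valid at interior and boundary points alike. We are not aware of an earlier proof of Theorem 5.1 along these lines.

**Remark 5.4.** Theorem 5.1.(i) remains true if BL3 is replaced by strict convexity of $f$ on $\operatorname{dom}f$; compare [15] and Lemma 2.16 in [11]. Indeed, BL3 served only to give $z=x$ in Case 2 of Proposition 4.2, where $D(x,u_n)\to0$ and $D(z,u_n)\to0$. Identity (3) holds for all $v\in\operatorname{dom}f$, so

$$0\le f(x)+f(z)-2f\Big(\frac{x+z}2\Big)\le D(x,u_n)+D(z,u_n)\to0,$$

and strict convexity gives $z=x$ as well.
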